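# Decoupling Learning Rules from Overparameterized Representations Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is *covariant* if the functions that it learns do not depend on how they are parameterized. Natural gradient methods have this property to first order, while exactly covariant rules are regarded as impractical. We determine their cost: the task that a covariant rule must perform is complete for PLS, the class of polynomial local search problems. This holds even when the system learns one number and stores it using three parameters, through a smooth map whose gradient has norm at least one everywhere. Our construction also shows that minimizing a loss that is promised to satisfy the Polyak–Łojasiewicz inequality is PLS-complete, and is CLS-complete when descent is confined to a box. These are the known complexities of finding a stationary point of an *arbitrary* smooth loss in the two settings. Removing every saddle point and spurious local minimum therefore leaves the complexity class unchanged.

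## 1 Introduction

Thomas, Dann, and Brunskill [1] separate two decisions in the design of a learning system: *what* it can represent and *how* it represents it. They argue that the second decision should not affect what is learned, and they show how to arrange this to first order for a large class of learning rules. They set exactly covariant rules aside as computationally impractical. Is this a limitation of known algorithms, or is it inherent in the goal?

Suppose that a system learns the mean, $\eta$, of a normal distribution with unit variance. If it stores $\eta$ directly, then one natural gradient step [2] of size one on the average log-likelihood sets $\eta$ to the sample mean, $\bar X$. Suppose instead that it stores a vector $\theta\in\mathbb R^3$ and computes the mean as $\psi(\theta)$. A covariant version of the same step must now solve

$$\psi(\theta)=\bar X.$$

Assume that $\psi$ is smooth, is easy to evaluate, and satisfies $\|\nabla\psi\|\ge1$ everywhere. Then both systems represent the same distributions, and every stationary point of the likelihood is a global maximum. Moreover, following the gradient of $\psi$ leads from any $\theta_0$ to a solution along a path of length at most $|\psi(\theta_0)-\bar X|$. We show that this equation is nevertheless as hard to solve as every problem in PLS [3], such as finding a locally optimal cut in a weighted graph [4].

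Work on covariance has mostly concerned approximations. Song, Song, and Ermon [5] reduce the discretization error of natural gradient methods, and van Oostrum, Müller, and Ay [6] study their invariance in overparameterized systems. A separate line of work explains the success of gradient methods by the absence of spurious stationary points, often through the Polyak–Łojasiewicz (PL) inequality [7, 8]. Lower bounds under this inequality are known for first-order oracle algorithms [9]. They do not apply to an algorithm that can read the program that defines the loss.

The closest earlier results concern arbitrary smooth losses. Fearnley, Goldberg, Hollender, and Savani [10] proved that finding an approximate stationary point on a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Hollender and Zampetakis [11] proved that the unconstrained problem is PLS-complete. These reductions encode the many solutions of a discrete problem as many separate stationary points, which is exactly what our setting forbids. One might expect this restriction to lower the complexity, as a uniqueness condition does in the black-box model [12, 13].

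In this paper we show that it does not. We first prove that the equation above is PLS-complete and deduce the same for covariant learning with a broad class of models. We then determine the complexity of minimization under the PL inequality, both with and without a confining box. Finally, we give an unconditional lower bound for rules that only evaluate the representation and its derivatives.

## 2 Notation and Definitions

We use the framework of [1]. A *parameterized function* is a map $g:\mathcal X\times\mathbb R^m\to\mathbb R^k$ that is continuously differentiable in its second argument. A *learning rule*, $l$, produces the parameter vector $l_i(g,\eta_0,\omega)$ at iteration $i$. Here $\eta_0$ is the initial vector and $\omega$ collects the data and all other randomness. If a rule needs several initial vectors, we take them to be equal. Norms are Euclidean, $D\psi$ is the Jacobian of $\psi$, and $^+$ denotes the pseudoinverse.

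**Definition 1** (Uniform Submersion). *A continuously differentiable map $\psi:\mathbb R^n\to\mathbb R^m$ is a uniform submersion if $D\psi(\theta)D\psi(\theta)^\intercal\succeq I$ for all $\theta$.*

Any other positive lower bound can be converted to this one by rescaling $\theta$. A uniform submersion is onto: a solution of $\dot\theta=D\psi(\theta)^+(\eta-\psi(\theta_0))$ started at $\theta_0$ has bounded speed and reaches a preimage of $\eta$ at time one. Hence $g$ and

$$f(\cdot,\theta):=g(\cdot,\psi(\theta))$$

represent the same functions, and $g$ is *congruent* to $f$ in the sense of [1].

**Definition 2** (Covariance at a Parameterized Function). *A learning rule, $l$, is covariant at $g$ if, for every uniform submersion $\psi$, the corresponding $f$, and all $i,\theta_0,\omega$,*

$$f(\cdot,l_i(f,\theta_0,\omega))=g(\cdot,l_i(g,\psi(\theta_0),\omega)).$$

This asks for less than [1, Definition 2], which imposes the same identity on all congruent pairs.

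A *program* for a differentiable map takes a rational point and an integer $b$, and returns the value and the Jacobian to within $2^{-b}$. Its running time is bounded by a fixed, sufficiently large polynomial in its own size, the bit length of the point, and $b$. All other numerical inputs are rationals written in binary.

**Definition 3** (The Problem LIFT). *We are given a program for $\psi:\mathbb R^n\to\mathbb R^m$, vectors $\theta_0$ and $\eta$, and numbers $L,\epsilon>0$. It is promised that $\psi$ is a uniform submersion and that $D\psi$ is $L$-Lipschitz within distance $2\|\psi(\theta_0)-\eta\|+1$ of $\theta_0$. The task is to find $\theta$ with $\|\psi(\theta)-\eta\|\le\epsilon$.*

We call a problem with a promise *complete* for a class if it reduces to a problem in that class, and every problem in the class reduces to it *using only instances that satisfy the promise*. Reductions run in polynomial time and make one call.

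We rely on two known complete problems. Both have vertex set $\{0,\dots,M-1\}$, where $M\ge2$ may be exponential in the input size.

- **ITER.** A circuit $S$ maps vertices to vertices, with $S(v)\ge v$ and $S(0)>0$. A vertex $v$ is *live* if $S(v)>v$. A solution is a live vertex $v$ such that $S(v)$ is not live. This problem is PLS-complete [14, 10]. (Replace the circuit $C$ of the usual formulation by $S(v)=\max\{v,C(v)\}$.)
- **EOPL.** Successor and predecessor circuits describe vertex-disjoint directed paths along which the labels increase. Every path has at least one edge, and one path starts at $0$. A solution is the last vertex of a path (a *sink*) or a first vertex (a *source*) other than $0$. This problem is CLS-complete [15, 10]. (Number the nodes of the grid in [15] row by row.)

## 3 How Much Covariance Costs

Our main theorem concerns the equation from the introduction.

**Theorem 1.** *LIFT is PLS-complete. It remains so when $n=3$, $m=1$, $\psi$ is infinitely differentiable, $\theta_0=0$, $|\psi(0)-\eta|=4$, and $\epsilon=1$.*

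**Proof.** *See Appendix A.* □

The difficulty in the proof is topological. For a smooth scalar uniform submersion, the gradient flow retracts the whole space onto each sublevel set, so each sublevel set is contractible. An instance of ITER can have exponentially many unrelated solutions. We must join them into one contractible region from each point of which a solution can be read. We must also do so by a local rule, without knowing any solution.

We associate a periodic region of the plane with each set $A$ of vertices. Every element of $A$ contributes a horizontal strand. Once in each period, it also contributes a funnel that gathers all of the strands into its own, after which the other strands start afresh. If one element of $A$ is known, then its funnel can be lengthened until it swallows the rest of the pattern. Two sets with a known common element can therefore be exchanged without any change of topology. An instance of ITER provides a chain of such exchanges, ending at its set of solutions. We lay this chain along a third coordinate, and we make $\psi$ decrease along that coordinate inside the region and increase outside it.

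Hiding a descending channel in a background with a different slope is an idea used in [16, 10], and periodic repetition is used in [11]. The funnels and exchanges are what allow us to remove all stationary points.

We next apply the construction to learning rules. Fix $g$, $l$, $i$, $\omega$, and a rational $\eta_0$, and let

$$E:=\{\eta\in\mathbb R^m: g(\cdot,\eta)=g(\cdot,l_i(g,\eta_0,\omega))\}$$

be the set of vectors that represent the learned function.

**Assumption 1.** *The vector $\eta_0$ is not in $E$, and the directions $(\eta-\eta_0)/\|\eta-\eta_0\|$, for $\eta\in E$, are not dense in the unit sphere.*

The first condition says that the rule has changed the function. The second then holds whenever $g$ is identifiable. It also holds when $E$ is semialgebraic of dimension at most $m-2$, which allows symmetries such as permuting or rescaling hidden units.

**Theorem 2.** *Under Assumption 1, there are constants $r,R>0$ for which the following problem is PLS-complete. Given a program for a uniform submersion $\psi:\mathbb R^{3m}\to\mathbb R^m$ with $\psi(0)=\eta_0$, and a Lipschitz constant $L$ for $D\psi$ on the ball of radius $R$ about $0$, find $\theta$ such that*

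$$\operatorname{dist}(\psi(\theta),E)\le r.$$

*If $l$ is covariant at $g$, then $l_i(f,0,\omega)$ solves this problem with distance zero.*

**Proof.** *See Appendix B.* □

Thus an efficient implementation of such a rule, even with a small constant error, would solve all of PLS in polynomial time. Conversely, by Theorem 1, one call to a PLS solver transfers any computed iterate from $g$ to $f$ to any prescribed accuracy.

## 4 Minimization without Spurious Stationary Points

If $\psi$ is a uniform submersion, then the loss $J=\frac12\|\psi-\eta\|^2$ satisfies the PL inequality $\|\nabla J\|^2\ge2J$. We now treat such losses directly, with the usual requirement that the gradient be globally Lipschitz.

**Definition 4** (PL Minimization). *We are given a program for $J:\mathbb R^n\to[0,\infty)$ and numbers $L,\mu,\epsilon>0$. It is promised that $\min J=0$, that $\nabla J$ is $L$-Lipschitz, and that $\|\nabla J\|^2\ge2\mu J$ everywhere. The task is to find $\theta$ with $J(\theta)\le\epsilon$. In the confined version we are also given $R>0$, with the promise that $\theta_j\,\partial J/\partial\theta_j\ge0$ on the faces $|\theta_j|=R$ of $[-R,R]^n$.*

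The last promise says that the gradient flow does not leave the box.

**Theorem 3.** *PL minimization is PLS-complete, even when $n=3$. Confined PL minimization is CLS-complete, even when $n=5$. Both statements hold with $J(0)\le9$ and $\epsilon=6$.*

**Proof.** *See Appendix C.* □

The periodic region is not available in a box, so the second statement requires a different construction. We use the paths of an EOPL instance to join all of its solutions into a finite tree. Although the reduction does not know which source belongs to which sink, this tree can be grown from a single segment by locally computable motions. The construction was guided by the expansions and collapses of simple homotopy theory [17], but the proof uses no result from that theory.

## 5 The Non-Existence of Fast Black-Box Covariant Learning Rules

The previous results allow an algorithm to read the program for $\psi$. Most learning rules only evaluate it. A *query* returns the value and the derivatives of all orders at one point.

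**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $L$, a randomized algorithm that solves the restricted form of LIFT in Theorem 1 with probability at least $1/2$ needs $L^c$ queries in the worst case. The same holds for the problem in Theorem 2, and, with $L/\mu$ in place of $L$, for PL minimization in $\mathbb R^3$.*

**Proof.** *See Appendix D.* □

The normalized natural gradient iteration in Appendix A solves these instances of LIFT in $O(L)$ steps. Higher-order corrections might improve this exponent, but they cannot make the dependence on $L$ logarithmic.

## 6 Discussion and Conclusion

First, the hard representations are topologically trivial. For the map $\psi$ of Theorem 1, the flow of $\nabla\psi/\|\nabla\psi\|^2$ identifies $\mathbb R^3$ with $\psi^{-1}(0)\times\mathbb R$. The first factor is a contractible surface without boundary, and hence a plane. So a smooth change of coordinates makes $\psi$ linear and the squared loss convex. Knowing that such coordinates exist does not help to find a minimizer.

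Second, these are worst-case results. The hard maps are constructed from circuits, and $L$ is exponential in their description length. Large $L$ is necessary, since small natural gradient steps are efficient when $L$ is polynomially bounded. We do not claim that standard network architectures exhibit this behavior. We also leave open the case of two parameters. With one parameter, LIFT is solved by bisection.

In summary, the first-order covariance of [1] costs a pseudoinverse per step, while exact covariance over overparameterized representations costs as much as general local search. An efficient exactly covariant rule must therefore restrict *how* functions are represented, unless all of PLS can be solved efficiently.

## References

[1] P. S. Thomas, C. Dann, and E. Brunskill. Decoupling learning rules from representations. arXiv:1706.03100, 2017.

[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

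[3] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 1988.

[4] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 1991.

[5] Y. Song, J. Song, and S. Ermon. Accelerating natural gradient with higher-order invariance. *ICML*, 2018.

[6] J. van Oostrum, J. Müller, and N. Ay. Invariance properties of the natural gradient in overparametrised systems. arXiv:2206.15273, 2022.

[7] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[8] C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 2022.

[9] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

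[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 2023.

[11] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[12] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 2020.

[13] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.

[14] T. Morioka. *Classification of Search Problems and Their Definability in Bounded Arithmetic*. Master's thesis, University of Toronto, 2001.

[15] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Further collapses in TFNP. *CCC*, 2022.

[16] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SIAM Journal on Computing*, 2020.

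[17] J. H. C. Whitehead. Simple homotopy types. *American Journal of Mathematics*, 1950.

[18] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 1994.

[19] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

# A Proof of Theorem 1

We first set up notation and three properties. Let $\chi$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is given in between by

$$\chi(t)=\Big(1+\exp\big(\tfrac1t-\tfrac1{1-t}\big)\Big)^{-1}.$$

It satisfies $\chi(1-\chi)\le\chi'\le2$, and both $\chi$ and $\chi'$ can be approximated in polynomial time. All of its derivatives vanish at $0$ and $1$, so motions that are paced by $\chi$ join smoothly.

For $p,\tilde p\in[0,1]$, write $p\vee\tilde p:=1-(1-p)(1-\tilde p)$. A smooth function $p$ with values in $[0,1]$ *rises along* a vector $\xi$ at a point if $\xi^\intercal\nabla p\ge p(1-p)$ there. Where $p\in\{0,1\}$ its gradient vanishes, so it rises along every vector. We call a step $\chi(\ell)$ *active* where $0<\ell<1$. An active step rises along $\xi$ if $\xi^\intercal\nabla\ell\ge1$.

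**Property 1.** *If $p$ and $\tilde p$ rise along $\xi$ at a point, then so do $p\tilde p$ and $p\vee\tilde p$.*

*Proof.* We have

$$\xi^\intercal\nabla(p\tilde p)\ge p\tilde p\,(2-p-\tilde p)\ge p\tilde p\,(1-p\tilde p),$$

$$\xi^\intercal\nabla(p\vee\tilde p)\ge(1-p)(1-\tilde p)(p+\tilde p)\ge(1-p\vee\tilde p)(p\vee\tilde p).\qquad\square$$

In the next definition, $\bar z$ denotes the vector formed by a designated subset of the coordinates of $z\in\mathbb R^d$.

**Definition 5** (Deformation). *For $K\ge11$, a $K$-deformation is a smooth function $q:\mathbb R^d\times\mathbb R\to[0,1]$ of $(z,s)$ such that:*

**1)** $\|\nabla_zq\|\ge q(1-q)/K$ *everywhere;*

**2)** *the gradient and Hessian of $q$ have norm at most $K$, and $q=0$ when $\|\bar z\|\ge K$;*

**3)** *for $s\le1$, we have $\bar z^\intercal\nabla_{\bar z}q\le0$, and $q=1$ when $\|\bar z\|\le1$;*

**4)** $\partial_sq=0$ *when $s\notin(1,2)$.*

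Given a $K$-deformation, put $\kappa:=10^{-4}K^{-3}$ and define

$$h_1(s):=s^2+s+1,\qquad h_2(s):=\chi(s+2)\big(1-\chi(s-10)\big)h_1(s)+133\,\chi(s-10),$$

$$F_j(z,s):=\kappa\|\bar z\|^2+s^2-h_j(s)\,q(z,s),\qquad j\in\{1,2\}.\tag{1}$$

The function $F_2$ will be used in Appendix C.

**Property 2.** *For both values of $j$, we have $F_j(0,0)=-1$, and $F_j(z,s)<-3$ implies that $s>2$ and $q(z,s)>0$. Moreover, $\|\nabla F_1\|\ge\kappa$ everywhere, and $\|\nabla F_2\|\ge\kappa$ wherever $F_2\ge-10$.*

*Proof.* Write $F=F_j$ and $h=h_j$. Both choices satisfy $h\ge0$, $h\le h_1$ on $(-\infty,2]$, and $h=h_1$ on $[-1,10]$. So $F(0,0)=-1$, $F\ge-s-1\ge-3$ for $s\le2$, and $F\ge0$ where $q=0$. This proves the first sentence.

Both choices also satisfy

$$h'\ge2s+1\ \text{ for }s\le1,\qquad 0\le h'\le h\ \text{ for }s\ge1.$$

For $h_2$ on $[10,11]$, the second statement follows from $h_1(11)=133$, which gives $h_2\ge h_1\ge111$ and $0\le h_2'\le23+2\cdot22=67$.

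Suppose that $\|\nabla F(z,s)\|<\kappa$. If $s\le1$, condition 3 gives $\bar z^\intercal\nabla_{\bar z}F\ge2\kappa\|\bar z\|^2$, and so $\|\bar z\|<1/2$. Then $q=1$ and $\partial_sF=2s-h'\le-1$, a contradiction.

Hence $s>1$. Let $\varrho:=\min\{q,1-q\}$. If $\|\bar z\|\ge K$, then $\varrho=0$. Otherwise (1) gives $h\|\nabla_zq\|\le\kappa+2\kappa K\le3\kappa K$. In both cases, by condition 1,

$$h\varrho\le2hq(1-q)\le6\kappa K^2=6\cdot10^{-4}/K.\tag{2}$$

A nonnegative function $u$ on $\mathbb R$ with $|u''|\le K$ satisfies $(u')^2\le2Ku$, by Taylor's theorem. Applying this to $q$ and to $1-q$ gives $(\partial_sq)^2\le2K\varrho$. Since $h\le7$ on $[1,2]$ and $\partial_sq=0$ for $s\ge2$, (2) yields

$$(h\,\partial_sq)^2\le14K\,h\varrho\le84\cdot10^{-4}.$$

Also $h'\varrho\le h\varrho$. Therefore $\partial_sF=2s-h'q-h\,\partial_sq$ is within $0.1$ of $2s$ if $q\le1/2$, and within $0.1$ of $2s-h'$ if $q>1/2$. The first case is impossible, so $q>1/2$ and $|2s-h'|<1/2$.

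For $h_1$ this is a contradiction, since $2s-h_1'=-1$. For $h_2$ it forces $10<s<11$, where $h_2\ge h_1$. There, by (2),

$$F_2\le\kappa K^2+s^2-h_2+h_2(1-q)\le\kappa K^2-11+0.1<-10.\qquad\square$$

We say that a deformation *encodes* a search instance if a program for it can be constructed in polynomial time, and a solution of the instance can be computed in polynomial time from any rational $z$ with $q(z,2)>0$.

**Property 3.** *Every instance of ITER is encoded by a $K$-deformation with $K=M^{O(1)}$, $z=(x,\tau)\in\mathbb R^2$, and $\bar z=x$. In a neighborhood of any point, $q$ is determined by $O(1)$ evaluations of $S$. Computing a solution from $z$ also takes $O(1)$ evaluations.*

*Proof.* **The region of a set.** For $\alpha\le\beta$, let

$$w(x;\alpha,\beta):=\chi(x-\alpha+2)\,\chi(\beta+2-x).$$

This equals one on $[\alpha-1,\beta+1]$ and vanishes outside $(\alpha-2,\beta+2)$. For a vertex $v$ and a set $A$ of vertices, put

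$$b_v:=w(\cdot;5v,5v),\qquad b_A:=\sum_{v\in A}b_v,\qquad B:=w(\cdot;-1,5M).$$

The functions $b_v$ have disjoint supports, so their sums can also be written using $\vee$.

We define $p_A(x,\tau)$ for $-4<x<5M+3$, with period $N:=6M$ in $\tau$. Write $\tau\equiv6u+t\pmod N$, where $u$ is a vertex and $0\le t\le6$. If $u\notin A$, let $p_A:=b_A$. If $u\in A$, let

$$p_A:=\begin{cases}
b_A\vee\chi(t)&0\le t\le1,\\
1&1\le t\le3,\\
w(x;\alpha(t),\beta(t))&3\le t\le4,\\
b_u&4\le t\le5,\\
b_u+\chi(t-5)\,b_{A\setminus\{u\}}&5\le t\le6,
\end{cases}\tag{3}$$

where

$$\alpha(t):=-3+(5u+3)\chi(t-3),\qquad\beta(t):=5M+2-(5M+2-5u)\chi(t-3).$$

The pieces agree to all orders where they meet. The support of $B$ lies inside the chosen range of $x$, so $P_A:=Bp_A$ extends by zero to a smooth function on $\mathbb R^2$.

**Lengthening a funnel.** Let $a\in A$, and let $\tau_a\in[0,N)$ be the residue of $\tau-6a-3$ modulo $N$. For $1\le\sigma\le N-2$, define

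$$Q_{A,a,\sigma}:=B\cdot\big(p_A\vee\chi(\tau_a-\sigma)\big).$$

By (3), $p_A=1$ when $\tau_a\ge N-2$. Hence $Q_{A,a,\sigma}=P_A$ near the points where $\tau_a$ jumps, and so $Q_{A,a,\sigma}$ is smooth in $(x,\tau,\sigma)$. For the same reason,

$$Q_{A,a,N-2}=P_A.$$

At the other end of the range of $\sigma$, with $\alpha$ and $\beta$ taken for $u=a$,

$$Q_{A,a,1}=\begin{cases}
B\cdot w(x;\alpha(\tau_a+3),\beta(\tau_a+3))&0\le\tau_a\le1,\\
B\cdot(b_a\vee\chi(\tau_a-1))&1\le\tau_a\le2,\\
B&2\le\tau_a<N.
\end{cases}\tag{4}$$

This does not depend on $A$, and we denote it by $U_a$. Varying $\sigma$ thus connects $P_A$ to $U_a$ for every $a\in A$.

**The gradient bound.** On each piece, $P_A$ and $Q_{A,a,\sigma}$ are built from steps using products and $\vee$. At each point we exhibit a vector $\xi=(\nu,1)$, with $|\nu|\le10M+5$, along which all of these steps rise.

The steps that involve only $\tau$ have the form $\chi(\tau-\text{constant})$, so they rise along every such $\xi$. Outside the third case of (3), at most one step involving $x$ is active, and it does not involve $\tau$. We take $\nu=\pm1$ to match its direction.

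In the third case, $\alpha\le5u\le\beta$ and $|\alpha'|,|\beta'|\le10M+4$. If $x<5u$, then every active step involving $x$, including one from $B$, increases in $x$, and we take $\nu=10M+5$. If $x\ge5u$, then every such step decreases in $x$, and we take $\nu=-(10M+5)$.

By Property 1, each of the functions $Q=P_A$ and $Q=Q_{A,a,\sigma}$ satisfies

$$\|\nabla_zQ\|\ge Q(1-Q)/(10M+6).\tag{5}$$

**The chain of exchanges.** For $0\le j\le M$, let $A_j$ consist of the live vertices that are at least $j$, together with all solutions. Then $0\in A_0$, and $A_M$ is the set of solutions. We have $A_{j+1}=A_j$ unless $j$ is live and is not a solution. In that case $S(j)$ is live and exceeds $j$, so

$$S(j)\in A_j\cap A_{j+1}.$$

Divide $[1,2]$ into $2M+1$ equal intervals. Set $q=U_0$ for $s\le1$, and pass from $U_0$ to $P_{A_0}$ on the first interval. Assign the following intervals in pairs to $j=0,\dots,M-1$. If $j$ is live and is not a solution, use its two intervals to pass along

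$$P_{A_j}\ \longrightarrow\ U_{S(j)}\ \longrightarrow\ P_{A_{j+1}}.$$

Otherwise keep $q=P_{A_j}$ on both. In each passage, $\sigma$ moves between $1$ and $N-2$, paced by $\chi$. Finally, set $q=P_{A_M}$ for $s\ge2$.

Condition 1 of Definition 5 follows from (5). Condition 2 holds because $q$ is locally a formula in $O(1)$ steps whose arguments have first and second derivatives of size $M^{O(1)}$. Condition 3 follows from (4) with $a=0$. Condition 4 holds by construction.

To evaluate $q$, we read $j$ from $s$, read $u$ from $\tau$, and take the vertex $v$ nearest to $x/5$. We need only $S(j)$ and whether each of $j,u,v$ is live or a solution. A small neighborhood of a point meets at most two values of each index, so $O(1)$ evaluations of $S$ suffice. Lastly, if $q(z,2)>0$, then $u\in A_M$ or $v\in A_M$, and we can test both. □

**Hardness.** Apply Properties 2 and 3, and let

$$\psi(\theta):=F_1(\theta/\kappa),\qquad\theta_0:=0,\qquad\eta:=-5,\qquad\epsilon:=1.$$

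Then $\psi$ is smooth, $\|\nabla\psi\|\ge1$ everywhere, and $\psi(0)=-1$. By (1), its Hessian on the ball of radius $9$ has norm $M^{O(1)}$, which provides $L$. Any answer to this instance of LIFT has $\psi(\theta)\le-4$. By Property 2, $\theta/\kappa=(z,s)$ has $s>2$ and $q(z,2)>0$, so it yields a solution of ITER.

**Membership.** Define

$$\Phi(\theta):=\|\psi(\theta)-\eta\|+\tfrac12\|\theta-\theta_0\|,\qquad\delta:=\min\{\epsilon,\tfrac1{2L},\tfrac14\}.$$

Suppose that $\Phi(\theta)\le\Phi(\theta_0)+\delta$ and $\|\psi(\theta)-\eta\|>\epsilon$. Take the normalized natural gradient step

$$\theta':=\theta-\delta\,D\psi(\theta)^+\frac{\psi(\theta)-\eta}{\|\psi(\theta)-\eta\|}.$$

It has length at most $\delta$ and stays in the ball on which $D\psi$ is $L$-Lipschitz. It reduces $\|\psi-\eta\|$ by at least $\delta-L\delta^2/2$, so $\Phi(\theta')\le\Phi(\theta)-\delta/4$.

Choose a grid containing $\theta_0$ and covering this ball, and choose a working precision, so that computing the step and rounding it to the grid changes $\Phi$ by at most $\delta/100$. Let $\tilde\Phi$ approximate $\Phi$ to within $\delta/100$. Polynomially many bits suffice for both. Consider the local search problem whose feasible points are the grid points with $\tilde\Phi\le\tilde\Phi(\theta_0)$, whose cost is $\tilde\Phi$, and whose only move is the rounded step. This problem is in PLS, and each of its local optima has $\|\psi(\theta)-\eta\|\le\epsilon$. □

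# B Proof of Theorem 2

The set $E$ is closed, so it has positive distance from $\eta_0$. By Assumption 1, its directions from $\eta_0$ avoid an open spherical cap. Choose an invertible rational $m\times m$ matrix $V$ whose columns point into a sufficiently small concentric cap. The directions of the cone

$$\mathcal C:=\eta_0+V[0,\infty)^m$$

are then separated from those of $E$ by a positive angle. Hence $\operatorname{dist}(\mathcal C,E)>2r$ for some rational $r>0$. Rescale $V$ so that $\|Vy\|\le r$ for all $y\in[-2,0]^m$. None of these choices depends on the search instance.

Given an instance of ITER, construct $F_1$ as in Appendix A. Fix an integer $\Lambda\ge\|V^{-1}\|$ and let $G(\vartheta):=F_1(\Lambda\vartheta/\kappa)+1$ for $\vartheta\in\mathbb R^3$. Define

$$\psi(\vartheta_1,\dots,\vartheta_m):=\eta_0+V\big(G(\vartheta_1),\dots,G(\vartheta_m)\big)^\intercal.$$

Then $\psi(0)=\eta_0$ and $D\psi\,D\psi^\intercal\succeq\Lambda^2VV^\intercal\succeq I$. On any fixed ball, $D\psi$ has Lipschitz constant $M^{O(1)}$.

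If $G(\vartheta_j)\ge-2$ for all $j$, then $\psi(\theta)$ is within $r$ of $\mathcal C$, and so it is more than $r$ from $E$. Every valid answer therefore has $G(\vartheta_j)<-2$ for some $j$. By Properties 2 and 3, this block yields a solution of ITER. We try all $m$ blocks.

For membership, fix a rational $\eta$ within $r/2$ of $E$, take $R\ge2\|\eta_0-\eta\|+1$, and call LIFT with $\theta_0=0$ and $\epsilon=r/2$. Finally, for a covariant rule, Definition 2 states precisely that $\psi(l_i(f,0,\omega))\in E$. □

# C Proof of Theorem 3

We first turn a deformation into a loss, and then construct a bounded deformation for EOPL. Let $\lambda(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$.

**Property 4.** *For every $K$-deformation, $J:=\lambda(F_2+10)$ satisfies the promises of PL minimization with $L,1/\mu=K^{O(1)}$. If $\bar z=z$, then it is confined with $R=K$. Also, $J(0)=8.5$, and $J(z,s)\le6$ implies that $q(z,2)>0$.*

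*Proof.* The last sentence follows from Property 2, since $J\le6$ gives $F_2\le-3.5$.

The function $h_2$ and its first two derivatives are bounded. So $F_2$ is bounded below, and its Hessian has norm $O(K)$. Gradient descent on $F_2$ therefore reaches points with arbitrarily small gradient. By Property 2, some point has $F_2<-10$, and so $\min J=0$.

We have $\nabla J=\lambda'(F_2+10)\nabla F_2$, where $0\le\lambda'\le1$ and $\lambda'$ is $1$-Lipschitz. The first factor is constant where $F_2>-9$. Where $F_2\le-9$, we have $\|\bar z\|\le K$ and $|s|\le12$, and so $\|\nabla F_2\|=O(K)$. Thus $\nabla J$ is $O(K^2)$-Lipschitz.

We check the PL inequality in three regions. Where $F_2\le-10$, it is trivial. Where $-10\le F_2\le-9$,

$$\|\nabla J\|^2=2J\,\|\nabla F_2\|^2\ge2\kappa^2J.$$

Where $F_2\ge-9$, let $\rho:=\|(\bar z,s)\|$. Since $\|\nabla(h_2q)\|\le200K$,

$$\|\nabla J\|\ge\max\{\kappa,\ 2\kappa\rho-200K\}\ge\frac{\kappa^2(1+\rho)}{400K},$$

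while $J\le10(1+\rho)^2$.

Finally, suppose that $\bar z=z$. Where $|z_j|=K$, both $q$ and its gradient vanish, so $\partial F_2/\partial z_j=2\kappa z_j$. Where $|s|=K\ge11$, we have $\partial_sF_2=2s$. Since $\lambda'\ge0$, the loss is confined. □

**Property 5.** *Every instance of EOPL is encoded by a $K$-deformation with $K=M^{O(1)}$ and $\bar z=z=(x,y,y',\tau)\in\mathbb R^4$.*

*Proof.* **A tree of segments.** Let $W$ be the set of sources other than $0$. The following table lists segments in the coordinates $(x,y,\tau)$, with $y'=0$. The indices range over all $v\in W$ and $u\in W\setminus\{v\}$.

| Generation | Segment | Root |
|---|---|---|
| 0 | $[0,M]\times\{0\}\times\{0\}$ | none |
| 1 | $\{v\}\times\{0\}\times[0,2]$ | $(v,0,0)$ |
| 2 | $\{v\}\times[0,v]\times\{2\}$ | $(v,0,2)$ |
| 3 | $\{v\}\times\{v\}\times[0,2]$ | $(v,v,2)$ |
| 4 | $[0,M]\times\{v\}\times\{0\}$ | $(v,v,0)$ |
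| 5 | $\{u\}\times\{v\}\times[0,1]$ | $(u,v,0)$ |

Segments in the same generation are disjoint. Each segment meets earlier generations only at its root, which lies on a segment of the preceding generation. We multiply all coordinates in the table by $20$, so that disjoint segments are at $\ell_\infty$ distance at least $20$.

For a segment $I=\prod_{j=1}^4[\alpha_j,\beta_j]$ and a thickness $\rho\in[1,6]$, define its *box function*

$$b_{I,\rho}(z):=\prod_{j=1}^4\chi(z_j-\alpha_j+\rho+1)\,\chi(\beta_j+\rho+1-z_j).$$

It equals one within $\ell_\infty$ distance $\rho$ of $I$, and it vanishes at distance $\rho+1$ or more.

Consider any family of such segments in which every two either intersect or are at least $20$ apart. Let $q$ be the $\vee$ of their box functions. We claim that

$$\|\nabla_zq\|\ge q(1-q)/2.\tag{6}$$

At a point $z$, the segments whose box functions are positive intersect pairwise. So $z_j$ cannot be both below the $\alpha_j$ of one of them and above the $\beta_j$ of another. Set $\xi_j=1$ if $z_j$ is below some such $\alpha_j$, and set $\xi_j=-1$ otherwise. Every active step of these box functions rises along $\xi$, and $\|\xi\|=2$. Property 1 gives (6).

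**Growing the tree.** Divide $[1,2]$ into seven equal stages, each paced by $\chi$. For $s\le1$, let $q$ be the box function of generation $0$ with thickness $6$. This satisfies condition 3 of Definition 5.

In stage $j\in\{1,\dots,5\}$, add the segments of generation $j$ with thickness $6-j$, dilating each from its root to its full length. Throughout, $q$ is the $\vee$ of all box functions present. At the start of the stage, each new box function is supported where that of its parent equals one, so adding it does not change $q$. A partly grown segment contains its root and is contained in the full segment, so (6) applies at all times.

In stage six, reduce all thicknesses to $1$. Again (6) applies.

**Moving from sources to sinks.** Let $\Gamma$ be the $\vee$ of the box functions of generations $0$ and $1$, with thickness $1$. It vanishes unless $|y|,|y'|<2$. At the end of stage six, in the region $\tau<15$,

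$$q=\sum_{v\in W\cup\{0\}}\Gamma(x,\,y-20v,\,y',\,\tau).\tag{7}$$

Indeed, each plane $y=20v$ in this sum contains one segment along the $x$ direction and one segment along the $\tau$ direction for each element of $W$. The different lengths of the latter are not visible in this region.

For $0\le j\le M$, let $A_j$ be the set of vertices $v$ on paths that satisfy both of the following:

- $v\ge j$, or $v$ is a sink;
- $v$ is a source, or its predecessor is less than $j$.

Then $A_0=W\cup\{0\}$, and $A_M$ is the set of sinks. If $j$ has a successor $j^+$, then $j\in A_j$, $j^+\notin A_j$, and $A_{j+1}$ is obtained by replacing $j$ with $j^+$. Otherwise $A_{j+1}=A_j$.

Define a moving set of points $C(t)\subset\mathbb R^2$, for $0\le t\le M$, with $C(j)=\{(20v,0):v\in A_j\}$. If $j$ has a successor, then during $[j,j+1]$ one point moves along

$$(20j,0)\to(20j,20)\to(20j^+,20)\to(20j^+,0),$$

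with each leg taking one third of the interval and paced by $\chi$. All other points are stationary. Distinct points remain at $\ell_\infty$ distance at least $20$.

In stage seven, let $\gamma$ move from $0$ to $1$, and replace (7) in the region $\tau<15$ by

$$q=\sum_{c\in C(t)}\Gamma(x,\,y-c_1,\,y'-c_2,\,\tau),\qquad t:=M\gamma\,\chi(10-\tau).\tag{8}$$

Nothing changes for $\tau\ge10$, so $q$ remains smooth. The summands in (8) have separated supports. Locally, therefore, $q$ is either zero or the composition of $\Gamma$ with a shear of $(y,y')$ by a function of $\tau$. The Jacobian of this shear and its inverse have norm $M^{O(1)}$. Since $\Gamma$ satisfies (6), condition 1 holds with $K=M^{O(1)}$. For $s\ge2$, keep the final function.

**Evaluation and decoding.** Only $O(1)$ box functions matter near any point. They are identified by rounding $x/20$ and $y/20$ and, in stage seven, by inspecting the one moving point of $C(t)$. Membership in $W$ and in $A_j$ takes $O(1)$ circuit evaluations. The arguments of all steps have first and second derivatives of size $M^{O(1)}$. This gives condition 2, and it shows that polynomially many extra bits suffice when approximating $t$ and the steps. So $q$ has a program.

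Suppose that $q(z,2)>0$. Then either $x$ is within $2$ of $20v$ for some $v\in W$, or the positive contribution comes from generation $0$ or $4$. In the latter case $|\tau|<2$, so $t=M$ in (8), and $y$ is within $2$ of $20v$ for a sink $v$. In both cases, rounding gives a solution. □

**Hardness.** Properties 3 and 4 give PLS-hardness in $\mathbb R^3$. Properties 5 and 4 give CLS-hardness of the confined problem in $\mathbb R^5$.

**Membership.** Let $\gamma:=\min\{\mu,\epsilon\}$. By the PL inequality, it suffices to find a point with $\|\nabla J\|\le\gamma$. At any other point, a step of length $\delta:=\gamma/(2L)$ along $-\nabla J$ reduces $J$ by at least $3\gamma\delta/4$. It therefore reduces $J(\theta)+\gamma\|\theta\|/2$ by at least $\gamma\delta/4$. The points at which this potential is at most $J(0)+1$ have norm at most $2(J(0)+1)/\gamma$. Rounding as in Appendix A gives a reduction to PLS.

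For the confined problem we use the following fact: finding an approximate fixed point of a Lipschitz self-map of a box, which can be approximated in polynomial time, is in PPAD [18]. Apply it to $\theta\mapsto\Pi(\theta-\nabla J(\theta))$, where $\Pi$ projects onto $[-R,R]^n$. We obtain a point that moves by at most $\zeta$ in each coordinate, where $\zeta:=\gamma/(n\max\{1,L\})$.

If coordinate $j$ is not clipped by $\Pi$, then $|\partial_jJ|\le\zeta$. If it is clipped at $R$, then $\theta_j\ge R-\zeta$ and $\partial_jJ(\theta)<0$. At the nearest point of that face $\partial_jJ\ge0$, so $|\partial_jJ(\theta)|\le L\zeta$. The opposite face is symmetric. Hence $\|\nabla J(\theta)\|\le\gamma$.

The confined problem thus reduces to finding a solution of either one of a PPAD instance and a PLS instance. That task lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ [10]. □

# D Proof of Theorem 4

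We use a hidden path argument in the style of Aldous [19]. Let $M=H^2$, and split the vertices into $H$ consecutive blocks of size $H$, numbered from $0$. Put $v_0=0$, and choose $v_j$ independently and uniformly from block $j$, for $1\le j<H$. Let $S(v_j)=v_{j+1}$ for $j<H-1$, and let $S$ fix every other vertex. The only solution is $v_{H-2}$.

Consider an algorithm that makes $T<H-2$ evaluations of $S$, counting its output as a last evaluation. Compare $S$ with an oracle that keeps a counter $e$, initially zero. This oracle answers correctly on $v_0,\dots,v_e$, increments $e$ when it is asked about $v_e$, and reports every other vertex as fixed.

Given its answers so far, the vertices $v_j$ with $j>e$ are still independent and uniform in their blocks. Each evaluation therefore hits one of them with probability at most $1/H$. If none does, then the two oracles agree throughout, and the output is not $v_{H-2}$ because $e\le T<H-2$. The success probability is thus at most $T/H$.

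By Property 3, a query to $F_1$ or $F_2$ can be answered using $O(1)$ evaluations of $S$. The same is true of a query to the map $\psi$ of Appendix A or B, with $m$ fixed, and of a query to the loss $J$ of Appendix C, which returns whichever derivatives exist. Decoding an answer takes $O(1)$ further evaluations. Each of the three problems therefore requires $\Omega(\sqrt M)$ queries.

In these instances, $L$ and $1/\mu$ are at most $M^{O(1)}$. Taking $M$ to be the largest square allowed by the prescribed value of $L$, or of $L/\mu$, proves the theorem. □
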